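# When Is the Compositional Hardness of Code Exponential? A Dichotomy for Decoders and the Value of Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolf et al. (2024) model the interference between sub-tasks in one context as bounded noise on the logits. They show that softmax sampling can then need exponentially more generations than a multi-agent system. We ask for which noise laws this gap survives every decoder, and whether looking ahead helps. Every noise law in our model falls into one of two classes. Either a token-by-token rule restores the mean success rate exactly, at every length, or some easy problems become exponentially hard even with unlimited lookahead. For weak noise, the moment generating function decides the class. In the first class, the expected generation complexity is at most a fixed power, close to one, of the multi-agent complexity. Uniform noise on $[-M,M]$ is in the second class. With lookahead depth $n$, easy problems stay easy up to length $e^{2\pi^2/M}\min\{n,e^{2\pi^2/(3M)}\}$ and no further, up to factors polynomial in $1/M$. Unlimited lookahead thus raises the attainable length to the power $4/3$.

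## 1 Introduction

When generated code can be tested, a language model is useful if a correct program appears among few samples. Wolf et al. (2024) call the expected number of samples the *generation complexity*. They compare solving several sub-problems in one context with giving each to its own agent. In their model the shared context perturbs the logits, an effect they call *screening*. If the correct solutions are long and not too numerous, and the model's confidence is bounded, screening multiplies the generation complexity by a factor exponential in the solution length.

That theorem concerns one way of using the perturbed logits, namely sampling from their softmax. A decoder could instead correct the logits, inspect continuations before committing, or discard a draft and try again. If some decoder closes the gap, the hardness belongs to the sampler. If none does, screening has destroyed information that separate contexts preserve.

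In this work, we separate these two cases. Theorem 1 shows that the mean success rate can either be restored exactly or suffers an unavoidable exponential loss, and that lookahead never changes which occurs. Theorem 2 gives an explicit criterion for weak noise and a bound on generation complexity that does not involve the length. Theorem 3 determines the value of lookahead at every depth for uniform noise.

## 2 Related Works

**Theoretical results on multi-agent systems:** Our starting point is Wolf et al. (2024). Tran and Kiela (2026) compare single and multiple agents through data processing, and Anchan and Sen (2026) give a stylised model of when multiple agents help. We keep the screening model and optimize over all decoders.

**Correcting one noisy observation:** Stefanski (1989) studies unbiased estimation of functions of a normal mean, and Jacob and Thiery (2015) study the restriction to nonnegative estimators. Seita et al. (2016) numerically correct a logistic acceptance test for Gaussian noise. Koltchinskii and Zhilova (2018) reduce the bias of smooth functionals. Closest to our one-token constructions are the reductions of Lou, Bresler and Pananjady (2025a,b), which convert one observation from a location family, including the uniform family, into an approximate sample from another family. These works treat a single estimate or decision. A decoder with lookahead also chooses which noisy observations its output passes through. We know of no earlier determination of what this choice is worth.

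**Techniques:** Our rules modify the Gumbel-max identity (see Huijben et al., 2022). The one-sided inversion formulas in Appendix D, and the idea of blending them, come from uniform deconvolution (van Es, 2011). Lemma 1 adapts the tensorization of reverse hypercontractivity (Borell, 1982; Mossel et al., 2013) to the prefix tree. Theorem 1 uses a duality argument in the style of Blackwell (1953), and Lemma 2 uses the usual moment bound for the maximum of a branching random walk. Reweighting whole drafts is familiar from energy-based text models (Deng et al., 2020).

## 3 Framework

### 3.1 Generation Complexity

Let $V$ be a finite vocabulary with $|V|\ge2$, and let $p_a(z)=e^{z_a}/\sum_b e^{z_b}$. A token may be *masked* by the logit $-\infty$, provided one token remains. Sums and products over tokens omit masked ones.

**Definition 1.** A *problem of length $L$* consists of a logit vector $\theta_u$ for each prefix $u\in V^{<L}$ and a set $S\subseteq V^L$ of correct solutions. Its clean distribution is $P(y)=\prod_t p_{y_t}(\theta_{y_{<t}})$. The *generation complexity* of a distribution $Q$ is $N(Q,S)=1/Q(S)$.

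For a composition, $P$ is the law of the padded and concatenated outputs of separate agents, and $S$ is the product of their solution sets. Then $N(P,S)$ is the multi-agent complexity $\prod_i N(P,x_i)$ of Wolf et al.

### 3.2 Screening

**Assumption 1.** In the shared context the logits are $z_u=\theta_u+\xi_u$. The coordinates $\xi_{u,a}$ are independent and have a common symmetric density $\nu$ supported on $[-M,M]$.

The weighted noise of Wolf et al. is then continuous, symmetric and bounded by $2M$, as they require. The noise is drawn once, so repeated generations meet the same noisy model.

### 3.3 Decoders

**Definition 2.** A *decoder* is a randomized procedure that reads the distributions $p(z_u)$ and emits $L$ tokens in order. It knows $\nu$, but not $\theta$ or $S$. It has *depth $n$* if it chooses token $t$ using only prefixes of length less than $t-1+n$. We write $Q$ for its output distribution given the noise.

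Ordinary sampling has depth $1$. Depth $\infty$ allows any computation on the whole noisy tree.

**Definition 3.** A *rule* is a measurable function $\phi$ of $p(z)$ with values in $[0,\infty)^V$ that vanishes on masked tokens. It is *normalized* if $\sum_a\phi_a=1$, and *unbiased* if $\mathbb E\phi(\theta+\xi)=p(\theta)$ for all $\theta$. The noise is *removable* if an unbiased normalized rule exists.

A normalized rule defines the depth-one decoder $Q(y)=\prod_t\phi_{y_t}(z_{y_{<t}})$.

## 4 Results

An unbiased rule gives each solution the right probability on average. The probability of an individual solution may still be exponentially too small for typical noise. The first lemma bounds the total effect of such fluctuations.

**Lemma 1.** *Let $\phi$ be unbiased and normalized. Suppose that $|\phi_a(\theta+\xi)-p_a(\theta)|\le\eta\,p_a(\theta)$ always holds, with $\eta\le1/4$. Then every problem satisfies*
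$$\mathbb E\,N(Q,S)\le N(P,S)^{1+8\eta^2}.$$

The proof is in Appendix A. When no unbiased normalized rule exists, no decoder can substitute for one.

**Theorem 1.** *For each $\nu$ and $V$, exactly one of the following holds.*

*(a) The noise is removable, and a depth-one decoder has $\mathbb E\,Q(S)=P(S)$ on every problem.*

*(b) There is $c>0$ such that, for every $L$ and every decoder of any depth, some problem of length $L$ has $N(P,S)\le2$ and $\mathbb E\,Q(S)\le4e^{-cL}$.*

The proof is in Appendix B. In case (b), Markov's inequality gives $N(Q,S)\ge\delta e^{cL}/4$ with probability at least $1-\delta$.

### 4.1 Which Noise Is Removable

Fix a random variable $\xi^0$ with a symmetric density on $[-1,1]$. Let $m_0(s)=\mathbb E e^{s\xi^0}$ for complex $s$, and let $\nu_M$ be the density of $M\xi^0$.

**Theorem 2.** *The following are equivalent.*

*(i) The noise $\nu_M$ is removable for some $M>0$ and some vocabulary.*

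*(ii) There is $c>0$ such that $|m_0(s)|\ge ce^{-|s|/c}$ whenever $|\Re s|\le c$.*

*(iii) There are $M_0,C>0$, depending only on $\xi^0$, such that for all $M\le M_0$ and all vocabularies, an unbiased normalized rule satisfies*
$$\mathbb E\,N(Q,S)\le N(P,S)^{1+CM^2}$$
*on every problem of every length.*

The proof is in Appendix C. The criterion distinguishes laws that look much alike. The density $\frac32(1-|x|)^2$ has $m_0(s)=6(\sinh s-s)/s^3$. This is positive on the imaginary axis and has order $|s|^{-2}$ at infinity in vertical strips, so (ii) holds. For the density $1-|x|$ we have $m_0(2\pi i)=0$, so exponential hardness is unavoidable however weak the noise is.

The exponent in (iii) has the right order.

**Proposition 1.** *There is $c>0$, depending only on $\xi^0$, such that for all $M\le1/4$, all $L$ and all decoders, some problem with one solution and $P(S)>0$ has*
$$\mathbb E\log N(Q,S)\ge(1+cM^2)\log N(P,S)+cM^2L.$$

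This is also proved in Appendix C. An exponential gap of the kind found by Wolf et al. therefore exists for every decoder. Under (iii), however, it occurs only on problems that are already exponentially hard for separate agents.

### 4.2 The Value of Lookahead

Define the *horizon* at depth $n$ as the largest $L$ for which some depth-$n$ decoder has $\mathbb E\,Q(S)\ge1/4$ on every problem with $N(P,S)\le2$. We determine it for uniform noise, the standard model of rounding error.

**Theorem 3.** *Let $\nu$ be uniform on $[-M,M]$. For $n\in\{1,2,\dots,\infty\}$ put*
$$L_n=e^{2\pi^2/M}\min\{n,\ e^{2\pi^2/(3M)}\}.$$
*There are $M_0,C>0$, depending only on $|V|$, such that the following hold for $M\le M_0$.*

*(a) Some depth-$n$ decoder has $|\mathbb E\,Q(S)-P(S)|\le M$ on every problem of length $L\le M^CL_n$. It uses at most $4L$ model evaluations in expectation.*

*(b) For every $L$ and every depth-$n$ decoder, some problem of length $L$ has $N(P,S)\le2$ and $\mathbb E\,Q(S)\le5\exp(-M^CL/L_n)$.*

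The proofs are in Appendices D and E. Up to powers of $M$, the horizon grows linearly with the depth until it saturates at $L_\infty=L_1^{4/3}$.

Lookahead helps because a rule can have much smaller bias if its weights need not sum to one. A decoder implements such weights by occasionally rejecting a block of tokens. The benefit ends when the weight of a block fluctuates by a constant factor. At that same length, one can build two kinds of blocks whose noisy logits look alike but whose clean probabilities differ.

## 5 Discussion

Boundedness and symmetry of screening do not determine whether easy problems must become hard in a shared context. That depends on the shape of the noise. When the noise is not removable, lookahead can postpone the hardness but cannot prevent it.

Our decoders know the noise law and use independence across tokens. Theorem 1 holds at every noise strength, while the quantitative decoder guarantees concern weak noise and are not claimed at the levels measured by Wolf et al. The hard problems are worst-case constructions, and we report no experiments. Whether the power $4/3$ persists when the vocabulary grows as $M\to0$ remains open.

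## References

- A. Anchan and N. Sen (2026). Attention tax, handoff tax: a stylised model of when multi-agent LLM systems help. arXiv:2610.06069.
- D. Blackwell (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.
- C. Borell (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180.
- Y. Deng, A. Bakhtin, M. Ott, A. Szlam and M. Ranzato (2020). Residual energy-based models for text generation. *ICLR*.
- I. Huijben, W. Kool, M. Paulus and R. van Sloun (2022). A review of the Gumbel-max trick and its extensions for discrete stochasticity in machine learning. arXiv:2110.01515.
- P. Jacob and A. Thiery (2015). On nonnegative unbiased estimators. *Ann. Statist.* 43.
- V. Koltchinskii and M. Zhilova (2018). Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767.
- M. Lou, G. Bresler and A. Pananjady (2025a). Computationally efficient reductions between some statistical models. *IEEE Trans. Inform. Theory*.
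- M. Lou, G. Bresler and A. Pananjady (2025b). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.
- E. Mossel, K. Oleszkiewicz and A. Sen (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* 23.
- D. Seita, X. Pan, H. Chen and J. Canny (2016). An efficient minibatch acceptance test for Metropolis-Hastings. arXiv:1610.06848.
- L. Stefanski (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.
- D. Tran and D. Kiela (2026). Single-agent LLMs outperform multi-agent systems on multi-hop reasoning under equal thinking token budgets. arXiv:2604.02460.
- B. van Es (2011). Combining kernel estimators in the uniform deconvolution problem. *Statist. Neerlandica* 65.
- Y. Wolf, B. Rothberg, D. Shteyman and A. Shashua (2024). Compositional hardness of code in large language models: a probabilistic perspective. arXiv:2409.18028.

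## Appendix A: Proof of Lemma 1

Put $\kappa=1+8\eta^2$, $p=p(\theta)$ and $W=\phi(\theta+\xi)$. For $g\ge0$ with $\langle p,g\rangle>0$, let
$$r_a=\frac{p_ag_a}{\langle p,g\rangle},\qquad d=\|r-p\|_1,\qquad Y=\frac{\langle W,g\rangle}{\langle p,g\rangle}.$$
Normalization gives $Y-1=\sum_a(r_a-p_a)(W_a/p_a-1)$, so $|Y-1|\le\eta d$. Since $\mathbb EY=1$ and $Y\ge1/2$,
$$\mathbb E[1/Y]=1+\mathbb E[(Y-1)^2/Y]\le e^{2\eta^2d^2}.$$
Hölder's inequality and $(\sum_a\sqrt{p_ar_a})^2\le1-d^2/4$ give
$$\Big(\sum_a p_a^{1-1/\kappa}r_a^{1/\kappa}\Big)^\kappa\le\Big(\sum_a\sqrt{p_ar_a}\Big)^{2(\kappa-1)}\le e^{-2\eta^2d^2}.$$
Together these imply
$$\mathbb E\frac1{\langle W,g\rangle}\le\Big(\sum_a p_ag_a^{1/\kappa}\Big)^{-\kappa}.\tag{1}$$

Let $P_u,Q_u$ be the success probabilities starting from prefix $u$. We prove $\mathbb E[1/Q_u]\le P_u^{-\kappa}$ by backward induction. This is clear at leaves and when $P_u=0$. Otherwise let $W=\phi(z_u)$ and $g_a=P_{ua}^\kappa$. As $Q_u=\sum_aW_aQ_{ua}$, Cauchy–Schwarz gives
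$$\frac{\langle W,g\rangle^2}{Q_u}\le\sum_{a:g_a>0}\frac{W_ag_a^2}{Q_{ua}}.$$
Each $Q_{ua}$ is independent of $W$, so the induction hypothesis yields $\mathbb E[1/Q_u\mid W]\le1/\langle W,g\rangle$. Now apply (1). ∎

## Appendix B: Proof of Theorem 1

We first give a way to build hard problems. A *gadget of length $k$* consists of:

- a random assignment of logits to $V^{<k}$, whose clean distribution $P_0$ is supported on a fixed set $\mathcal Y\subseteq V^k$;
- random weights $g(y)\in[1/2,2]$ for $y\in\mathcal Y$, which may be correlated with these logits.

The gadget is independent of the noise. Let $\hat g(y)$ be the conditional mean of $g(y)$ given its noisy next-token distributions, and put $\alpha=\mathbb E\sum_yP_0(y)/g(y)$.

**Lemma 2.** *Let $\beta=(\mathbb E\sum_{y\in\mathcal Y}\hat g(y)^r)^{1/r}$ for any $r\ge1$. For every decoder, some problem of length $L$ has*
$$P(S)\ge1/2,\qquad \mathbb E\,Q(S)\le4(\alpha\beta)^{\lfloor L/k\rfloor}.$$
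*If the decoder has depth $k$ and the words of $\mathcal Y$ differ only in their first token, one may take $\beta=\mathbb E\max_y\hat g(y)$ instead.*

*Proof.* Let $\ell=\lfloor L/k\rfloor$. Place independent gadgets at all prefixes of lengths $0,k,\dots,(\ell-1)k$, and force any remaining tokens by masking. For a path $y$, let $G(y)$ and $\hat G(y)$ be the products of $g$ and $\hat g$ along it. We sum only over paths built from words of $\mathcal Y$ and the forced ending.

By independence, $\mathbb E\sum_yP(y)/G(y)=\alpha^\ell$. Conditioning on everything the decoder can see gives
$$\mathbb E\sum_yQ(y)G(y)=\mathbb E\sum_yQ(y)\hat G(y)\le\Big(\mathbb E\sum_y\hat G(y)^r\Big)^{1/r}=\beta^\ell.$$
In the second case of the lemma, making the decoder emit the forced tokens can only increase the left side. It then selects each gadget before seeing it. The visited gadgets are independent copies, so the left side is at most $(\mathbb E\max_y\hat g(y))^\ell$.

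Let $\bar Q=\mathbb E[Q\mid\theta]$ and $B=\sum_y\sqrt{P(y)\bar Q(y)}$. Cauchy–Schwarz gives $(\mathbb EB)^2\le(\alpha\beta)^\ell$. Fix $\theta$ with $B^2\le(\alpha\beta)^\ell$, and take
$$S=\{y:\bar Q(y)\le4B^2P(y)\}.$$
Then $\bar Q(S)\le4B^2$. If $B=0$, then $P(S)=1$. Otherwise $P\le\sqrt{P\bar Q}/(2B)$ outside $S$, so $P(S)\ge1/2$. ∎

**Proof of the theorem.** An unbiased normalized rule has $\mathbb EQ=P$ by independence along paths, so (a) excludes (b). Suppose that (b) fails. We construct such a rule separately for each set $A$ of unmasked tokens, where we may assume $|A|\ge2$.

Identify logits on $A$, modulo constants, with $\mathbb R^{|A|-1}$. The noise induces a symmetric, compactly supported density $\rho$ on this space.

*Step 1: nonnegative solutions.* Fix $a\in A$. Suppose that a continuous, compactly supported function $\mu$ has $\mu*\rho\le0$ and $\int\mu p_a>0$. Form a one-token gadget with logits drawn from $|\mu|/\|\mu\|_1$. Give $a$ the weight $1+\eta\operatorname{sign}\mu$ and all other tokens the weight $1$. Then $\hat g\le1$ and
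$$\alpha=1-\eta\frac{\int\mu p_a}{\|\mu\|_1}+O(\eta^2)<1$$
for small $\eta>0$. Since $\beta\le|A|^{1/r}$, Lemma 2 with large $r$ gives (b), a contradiction.

Hence $\mu*\rho\mapsto\int\mu p_a$ is a well-defined positive linear functional on a subspace of $C_c$. This subspace contains a majorant of every element of $C_c$. By the M. Riesz extension theorem, the functional extends positively to $C_c$. It is therefore represented by a nonnegative Radon measure $\sigma_a$, and $\sigma_a*\rho=p_a$ almost everywhere.

*Step 2: absence of zeros.* Let $m$ be the moment generating function of $\nu$. Take $|A|=2$, so that $p_a(x)=1/(1+e^x)$. For $0<\Re s<1$, Tonelli's and Fubini's theorems give
$$m(s)^2\int e^{sx}\,d\sigma_a(x)=\frac{\pi}{\sin\pi s}.$$
Since $\sigma_a\ge0$ and $m(\Re s)\ge1$, the integral has modulus at most $\pi/\sin(\pi\Re s)$. As $m$ is even,
$$|m(s)|^2\ge\sin(\pi|\Re s|)\,e^{-\pi|\Im s|}\qquad(|\Re s|<1).$$
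A zero at $iv$ would give $|m(x+iv)|^2=O(x^2)$, contradicting this bound. Thus $1/m$ is holomorphic in the strip. Average it over discs of radius $1/4$, on which $|\Re s|^{-1/2}$ is integrable, to obtain
$$|m(s)|\ge ce^{-\pi|s|/2}\qquad(|\Re s|\le1/2).\tag{2}$$

*Step 3: normalization.* For general $A$, the Fourier transform of $\rho$ is a product of values of $m$ on the imaginary axis. It therefore never vanishes. Wiener's Tauberian theorem then says that a bounded function $h$ with $h*\rho=0$ vanishes almost everywhere.

The mass of $\sigma_a$ on unit balls is uniformly bounded, because $\sigma_a*\rho\le1$. So Wiener's theorem applies to $h=(\sum_a\sigma_a-dx)*\mu$ for every $\mu\in C_c$, and gives $\sum_a\sigma_a=dx$. The measures $\sigma_a$ consequently have densities $\phi_a\ge0$ summing to one. Each $\phi_a*\rho$ is continuous, so it equals $p_a$ everywhere. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 1

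Let $F(x)=\exp(-e^x)$, $f=-F'$ and $\mathcal AH=H*\nu$. For bounded $H$ and integrable $G'$, define
$$\Phi_a[G,H](z)=-\int_{\mathbb R}G'(x+z_a)\prod_{b\ne a}H(x+z_b)\,dx.$$
This depends only on $p(z)$, and direct integration gives $\Phi[F,F]=p$. Independence across tokens gives
$$\mathbb E\,\Phi[G,H](\theta+\xi)=\Phi[\mathcal AG,\mathcal AH](\theta).\tag{3}$$
When only one token is unmasked, all our rules give it weight $1$.

**Lemma 3.** *Let $H\in C^1$ satisfy $|H-F|+|H'-F'|\le\delta\min(e^x,e^{-2x})$, with $0<\delta\le1/64$. Then $\phi=\Phi[H,H]$ is a normalized rule and $|\phi_a-p_a|\le64\delta p_a$.*

*Proof.* The sum $\sum_a\phi_a$ is the integral of $-\frac d{dx}\prod_bH(x+z_b)$, which is $1$. Put $K(w)=(1+w/8)^{-2}$. Considering $w=e^x\le1$ and $w\ge1$ separately gives
$$F+\frac{|H-F|}{4\delta}\le K(w),\qquad f+\frac{|H'-F'|}{4\delta}\le2wK(w).$$
Normalize $e^{z_b}=p_b$ and expand $\Phi_a[H,H]$ around $\Phi_a[F,F]$. Every other term contains an error factor. Since $\prod_bK(tp_b)\le K(t)$,
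$$|\phi_a-p_a|\le8\delta p_a\int_0^\infty\prod_bK(tp_b)\,dt\le64\delta p_a.\qquad∎$$

**Proof of Theorem 2.** Clearly (iii) implies (i). If (i) holds, restrict the rule to two unmasked tokens. Step 2 of Appendix B gives (2) for $m(s)=m_0(Ms)$, and hence (ii).

Assume (ii), and let $r(s)=1/m_0(Ms)-1$. For small $M$ and $|\Re s|\le2$,
$$|r(s)|\le CM|s|e^{|s|/2}.$$
For $M|s|\le1$ this follows from analyticity and $m_0(0)=1$. For $M|s|>1$ it follows from (ii). Define the real function
$$H(x)=\frac1{2\pi i}\int_{\Re s=1/2}\frac{\Gamma(s)}{m_0(Ms)}e^{-sx}\,ds.$$
The integral converges because $\Gamma$ decays like $e^{-\pi|\Im s|/2}$, up to polynomial factors, in vertical strips. Without the denominator it is the Mellin inversion formula for $F$. Hence $\mathcal AH=F$, and $H-F$ is the corresponding integral of $\Gamma(s)r(s)e^{-sx}$.

For $x\ge0$, move the contour of this last integral to $\Re s=2$. For $x\le0$, move it to $\Re s=-3/2$. The pole at $0$ is cancelled by $r(0)=0$, and the pole at $-1$ contributes $O(Me^x)$. The same argument applies to the derivative, so Lemma 3 holds with $\delta=CM$.

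By (3), the rule $\Phi[H,H]$ is unbiased. Since $e^{-2M}\le p_a(\theta+\xi)/p_a(\theta)\le e^{2M}$, Lemma 1 applies with $\eta=O(M)$. This proves (iii). ∎

**Proof of Proposition 1.** Use two tokens, with independent logit gaps $\vartheta_u$ uniform on $[-1,1]$. The decoder sees $x_u=\vartheta_u+\zeta_u$, where $\zeta_u$ is the difference of two noise coordinates. Given $x_u=x$ with $|x|\le1/2$, the gap is distributed as $x-\zeta_u$. So the clean probability $p$ of either token satisfies $\mathbb E\operatorname{Var}(p\mid x_u)\ge cM^2$.

Draw $y\sim P$, independently of the noise. Given all $x_u$, its law is autoregressive with conditionals $\mathbb E[p\mid x_u]$. Gibbs' and Pinsker's inequalities give
$$\mathbb E\log\frac1{Q(y)}\ge\mathbb E\log\frac1{P(y)}+2cM^2L.$$
Also $\mathbb E\log(1/P(y))\le L$. The claimed inequality therefore holds on average over $(\theta,y)$ with $S=\{y\}$, and so it holds for some pair. ∎

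## Appendix D: Proof of Theorem 3(a)

From now on $T=\pi/M$ is large and $\varepsilon=e^{-\pi T}$, so that $L_n=\varepsilon^{-2}\min\{n,\varepsilon^{-2/3}\}$. Constants may depend on $|V|$. We write $X\lesssim Y$ for $X\le T^CY$.

**Lemma 4.** *Let $R=\varepsilon^{-2/3}$. There are a normalized rule $\phi$ and a rule $\psi$ such that*
$$|\phi_a-p_a|\le CMp_a,\qquad|\psi_a-\phi_a|\lesssim\varepsilon R\,p_a,$$
$$|\mathbb E\phi_a(\theta+\xi)-p_a(\theta)|\lesssim\varepsilon\,p_a(\theta),\qquad|\mathbb E\psi_a(\theta+\xi)-p_a(\theta)|\lesssim\frac\varepsilon R\,p_a(\theta).$$

*Proof.* **Construction.** Put
$$H_+(x)=2M\sum_{j\ge0}f(x+(2j+1)M),\qquad H_-(x)=1-2M\sum_{j<0}f(x+(2j+1)M).$$
Termwise integration gives $\mathcal AH_\pm=F$. By Poisson summation,
$$\Pi:=H_+-H_-=\sum_{j\ne0}c_je^{ijTx},\qquad|c_j|^2=|\Gamma(1+ijT)|^2=\frac{\pi jT}{\sinh\pi jT}.$$
In particular, $\sum_j|jc_j|\lesssim\sqrt\varepsilon$. Write $H_\chi=H_+-\chi\Pi$, and set
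$$\chi_1=F\cdot(1-e^{x/R}),\qquad\chi_2=1-(1-F)^2(1-e^{-x/R}),$$
$$\phi=\Phi[H_F,H_F],\qquad\psi=\Phi[H_{\chi_2},H_{\chi_1}].$$

Comparing Riemann sums with integrals gives $|H_+-F|\le2M\int_x^\infty|f'|$ and $|H_--F|\le2M\int_{-\infty}^x|f'|$. The derivatives obey the same bounds with $f''$. Since $H_F=(1-F)H_++FH_-$, Lemma 3 applies with $\delta=CM$. This proves normalization and the first estimate.

**Two integrals.** Let $\omega(x)=\min(1,e^{-2x})$ and $\omega_\lambda(x)=\min(e^x,e^{-x/\lambda})$ for $\lambda\ge1/2$. For any token $a'\ne a$,
$$\int\omega_\lambda(x+z_a)\prod_{b\ne a}\omega(x+z_b)\,dx\le C\lambda p_a,\tag{4}$$
$$\int\omega_\lambda(x+z_a)\,\omega_{1/2}(x+z_{a'})\prod_{b\ne a,a'}\omega(x+z_b)\,dx\le Cp_a.\tag{5}$$
To see this, normalize $e^{z_b}=p_b$. If $p_a\le1/2$, another token has probability at least $1/(2|V|)$, so both integrands are at most $Cp_ae^x\omega(x)$. If $p_a>1/2$, keep only the first factor in (4) and the second in (5).

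**Comparing the rules.** The differences $D_1=H_{\chi_1}-H_F$ and $D_2=H_{\chi_2}-H_F$ are
$$D_1=Fe^{x/R}\Pi,\qquad D_2=-\big(F(1-F)+(1-F)^2e^{-x/R}\big)\Pi.$$
Hence $|D_1|\lesssim\sqrt\varepsilon\,\omega$ and $|D_2|+|D_2'|\lesssim\sqrt\varepsilon\,\omega_R$. Also $|H_F|\le C\omega$ and $|H_F'|\le C\omega_{1/2}$. Expand $\psi_a-\phi_a$.

- Terms containing $D_1$ but not $D_2'$ are $\lesssim\sqrt\varepsilon\,p_a$, by (4) with $\lambda=1/2$.
- Terms containing both are $\lesssim\varepsilon Rp_a$, by (4) with $\lambda=R$.
- The term containing only $D_2'$ is $\lesssim\sqrt\varepsilon\,p_a$, by integration by parts and (5).

As $\sqrt\varepsilon\le\varepsilon R=\varepsilon^{1/3}$, this proves the second estimate and shows that $\psi\ge0$.

**Bias.** We have $\mathcal AH_\chi=F-J_\chi$ with $J_\chi=\mathcal A(\chi\Pi)$. For one noise coordinate $\xi$ and $j\ne0$, we have $\mathbb Ee^{ijT\xi}=0$. Therefore
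$$J_\chi(x)=\sum_{j\ne0}c_je^{ijTx}\,\mathbb E\big[e^{ijT\xi}(\chi(x+\xi)-\chi(x))\big].\tag{6}$$
In the strip $|\Im x|\le\pi/2-1/T$,
$$|F(x)|\le\exp(-e^{\Re x}/(2T)),\qquad|1-F(x)|\le\min(2,e^{\Re x}).$$
Evaluate the envelopes $\omega,\omega_\lambda$ at $\Re x$. Then $|F|\lesssim\omega$ and $|f|\lesssim\omega_{1/2}$ in the strip. Let $(\chi,\tilde\chi,\lambda)$ be $(F,F,1)$ for $\phi$, and $(\chi_1,\chi_2,R)$ for $\psi$. Differentiating, and using $|1-e^{\pm x/R}|\le|x|e^{|x|/R}/R$, gives in both cases
$$|\chi'|\lesssim\omega/\lambda,\qquad|\tilde\chi'|+|\tilde\chi''|\lesssim\omega_\lambda/\lambda\tag{7}$$
throughout the strip.

By (3), the mean of the rule is $\Phi_a[F-J_{\tilde\chi},F-J_\chi](\theta)$. Expand it around $p_a$. On the real line, (6) and (7) give $|J_\chi|\lesssim\sqrt\varepsilon\,\omega/\lambda$ and $|J_{\tilde\chi}'|\lesssim\sqrt\varepsilon\,\omega_\lambda/\lambda$. By (4), the terms with at least two $J$ factors are $\lesssim\varepsilon p_a/\lambda$.

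Consider a term with exactly one $J$ factor. If that factor is $J_{\tilde\chi}'$, first integrate by parts. After inserting (6), the $j$th summand is the integral of $c_je^{ijTx}$ times a holomorphic function that decays at both ends of the strip. That function has $L^1$ norm $\lesssim p_a/\lambda$ on each horizontal line, by (7) and either (5) or (4) with parameter $1/2$. Move the contour to $\Im x=\operatorname{sign}(j)(\pi/2-1/T)$, where $|e^{ijTx}|\le e\sqrt\varepsilon$. Summing over $j$ again gives $\lesssim\varepsilon p_a/\lambda$. This proves both bias estimates. ∎

**The decoder.** By Lemma 4, $|\sum_a\psi_a-1|\le v$ for some $v\lesssim\varepsilon^{1/3}$, and $\psi$ has relative bias at most $b\lesssim\varepsilon^{5/3}$. Use blocks of length $k=\min\{n,\lfloor T^{-C_1}R\rfloor\}$, with a shorter final block if needed. Take $C_1$ large enough that
$$kv^2\le T^{-2},\qquad kb\le\varepsilon.$$
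Generate each block as follows.

1. Draft tokens in order. Let $w_0(u)$ be the probability of drafting the partial block $u$. While $w_0(u)>\varepsilon^2$, sample from $\phi$. Afterwards sample from $\psi/\sum_a\psi_a$.
2. Let $A(y)$ be the product of the normalizers $\sum_a\psi_a$ used in the draft $y$. Let $A^*(y)$ be $A(y)$ clipped to $[1/2,2]$.
3. Accept with probability $A^*(y)/2$. Otherwise draft the block again.

This decoder has depth $n$ and needs at most four drafts per block on average. Put $w=w_0A$ and $w^*=w_0A^*$. The accepted block has law $Q_0=w^*/\sum_yw^*(y)$. Let $P_0$ be its clean law, and write $\mathsf h(w,w')=\|\sqrt w-\sqrt{w'}\|_2$ for nonnegative vectors.

*Clipping is negligible.* Under the joint law of the noise and one draft, each normalizer is within $v$ of $1$. Its conditional mean given earlier steps is within $b$ of $1$. For $1\le|j|\le10T$, it follows that
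$$\mathbb EA^j\le\exp(k|j|b+Ckj^2v^2)\le C.\tag{8}$$
Taking $j=\pm10T$ gives
$$\mathbb E\,\mathsf h(w,w^*)^2\le\mathbb E|A-A^*|\le C2^{-10T}\le C\varepsilon^2.$$

*The total weight is close to one.* Stop each path when it ends or first has $w_0(u)\le\varepsilon^2$. Then
$$Z:=\sum_yw(y)=\sum_uw_0(u)Z_u,\qquad\sum_uw_0(u)=1,$$
where $u$ ranges over the stopping prefixes and $Z_u$ is the total $\psi$-weight below $u$ within the block. Condition on the noise read before stopping. The $Z_u$ are then independent, with means $1+O(kb)$. Their second moments are bounded, by Jensen's inequality and the argument for (8). Moreover $Z_u=1$ unless $w_0(u)\le\varepsilon^2$. Therefore $\mathbb E(Z-1)^2\le C\varepsilon^2$.

Since $\mathsf h(Q_0,w^*)\le|\sqrt Z-1|+\mathsf h(w,w^*)$, we conclude that
$$\mathbb E\,\mathsf h(Q_0,w)^2\le C\varepsilon^2.\tag{9}$$

*The mean weight is accurate.* Fix a block $y$ with $P_0(y)>0$. At step $t$, let $W_t$ be the weight of $y_t$ under the rule in use, $\phi$ or $\psi$, so that $w(y)=\prod_tW_t$. Let $q_t$ be its conditional mean given earlier noise, and let $p_t$ be the clean probability. Successive conditioning gives
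$$\mathbb E\prod_t(W_tp_t/q_t)=P_0(y).$$
At a $\psi$-step, $|q_t/p_t-1|\le b$. At a $\phi$-step, normalization and Lemma 4 give $|q_t-p_t|\lesssim\varepsilon\min(p_t,1-p_t)$ and $1-p_t\le2(1-W_t)$. Hence $|q_t/p_t-1|\lesssim\varepsilon(1-W_t)$.

The weights of all but the last $\phi$-step have product above $\varepsilon^2$. So the sum of $1-W_t$ over the $\phi$-steps is at most $2\pi T+1$. Thus $|\log\prod_t(q_t/p_t)|\lesssim\varepsilon$ for every realization of the noise, and
$$|\mathbb Ew(y)-P_0(y)|\lesssim\varepsilon P_0(y).$$

*Conclusion.* The last bound, (9) and joint convexity of $\mathsf h^2$ give $\mathsf h(\mathbb EQ_0,P_0)^2\lesssim\varepsilon^2$ after every prefix. Different blocks use independent noise, so $\mathbb EQ$ is the product of the block kernels $\mathbb EQ_0$. Consequently
$$\sum_y\sqrt{P(y)\,\mathbb EQ(y)}\ge(1-T^C\varepsilon^2)^{\lceil L/k\rceil}.$$
The total variation distance between $\mathbb EQ$ and $P$ is therefore $\lesssim\varepsilon\sqrt{\lceil L/k\rceil}$. This is at most $M$ when $L\le M^CL_n$ and $C$ is large enough. ∎

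## Appendix E: Proof of Theorem 3(b)

We use two tokens, $+$ and $-$. At logit gap $\vartheta$, the token $+$ has probability $p_+(\vartheta)=1/(1+e^{-\vartheta})$. The decoder sees $x=\vartheta+\zeta$, where $\zeta$ is the difference of two uniform variables and $|\zeta|\le1$. The characteristic function of $\zeta$ has a double zero at $T$:
$$\mathbb Ee^{iT\zeta}=\mathbb E\,\zeta e^{iT\zeta}=0.\tag{10}$$

**A test function.** Let $D=4T$, and let $R\ge D$ now be a free parameter. Choose a smooth $\Omega:\mathbb R\to[0,1]$ supported on $[-D,2R]$ and equal to $1$ on $[-D+1,R]$. Require $|\Omega'|\le C$ everywhere, and $|\Omega^{(j)}|\le CR^{-j}$ on $[R,2R]$ for $j\le3$. Put
$$h(x)=-\frac1{2T}\big(\Omega(x)\cos Tx\big)',\qquad\bar h(x)=\mathbb Eh(x+\zeta).$$
Then $|h|\le1$ and $\int h=0$. Integration by parts and the characteristic function of the logistic distribution give
$$\int hp_+=\frac1{2T}\Big(\frac{\pi T}{\sinh\pi T}+O(e^{-D})\Big)\ge\varepsilon.\tag{11}$$
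The function $\bar h$ is the derivative of $-\frac1{2T}\Re\big(e^{iTx}\,\mathbb E[\Omega(x+\zeta)e^{iT\zeta}]\big)$. By (10), this primitive vanishes on $[-D+2,R-1]$ and beyond $2R+1$, and so does $\bar h$. Expanding $\Omega$ and $\Omega'$ to first order and using (10) again, we obtain
$$|\bar h|\le CR^{-2}\ \text{ on }[0,\infty),\qquad\int_0^\infty\bar h=0.\tag{12}$$
Let $d_0=1/(3R+D)$ be the uniform density on $[-D,3R]$.

**Finite depth $n$.** Take $R=D$. The gadget has one token with gap $\vartheta$ uniform on $[-D,3R]$, followed by $n-1$ forced tokens. For small $\eta>0$, its two weights are
$$g(+)=1+\eta h(\vartheta)-\eta\mathbf 1\{\vartheta\le-D+3\},\qquad g(-)=1-\eta\mathbf 1\{\vartheta\ge R-2\}.$$
If $x<-D+2$, the penalty in $g(+)$ is certain. If $-D+2\le x\le R-1$, then $\mathbb E[h(\vartheta)\mid x]=0$. If $x>R-1$, the penalty in $g(-)$ is certain. In all cases,
$$\max\hat g\le1+\eta\,\mathbb E[h(\vartheta)\mid x]\,\mathbf 1\{x>0\}.$$
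By (12), $\beta=\mathbb E\max\hat g\le1$. Use (11) and the inequality $1/(1+t)\le1-t+2t^2$ for $|t|\le1/2$ to get
$$\alpha\le1-\eta(d_0\varepsilon-Ce^{-D})+8\eta^2.$$
Taking $\eta$ to be a small multiple of $\varepsilon/T$ gives $\alpha\beta\le\exp(-c\varepsilon^2/T^2)$. The second case of Lemma 2 applies with gadget length $n$.

**Arbitrary depth.** Take $R=T^2\varepsilon^{-2/3}$ and $k=\lfloor R/D\rfloor$. Draw a hidden uniform sign $s$. Given $s$, draw $\vartheta_1,\dots,\vartheta_k$ independently with density $d_0(1+sh)$ on $[-D,3R]$. Put the gap $\vartheta_t$ at the prefix $+^{t-1}$. After the first $-$, force all remaining tokens of the gadget. There are thus $k+1$ possible words.

Let $U=-1$ if some $\vartheta_t\le-D+3$, and $U=s$ otherwise. Give the word $+^k$ the weight $1+\eta U$, and all other words the weight $1$.

*The clean model favors one sign.* We have $\mathbb E[P_0(+^k)\mid s]=(\mu_0+s\mu_1)^k$, where
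$$\mu_0=d_0\int_{-D}^{3R}p_+\ge1-d_0(D+1),\qquad\mu_1=d_0\int hp_+\ge d_0\varepsilon.$$
In particular $\mu_0^k\ge1/2$. Whenever $U\ne s$, we have $P_0(+^k)\le e^{-D+3}$. Hence
$$\mathbb E[UP_0(+^k)]\ge k\mu_1\mu_0^{k-1}-2e^{-D+3}\ge c\varepsilon/T,$$
and $\alpha\le1-c\eta\varepsilon/T+2\eta^2$.

*The decoder cannot exploit the sign.* Let $x_t$ be the noisy gaps, and define
$$\delta(x)=\bar h(x)\mathbf 1\{x>0\},\qquad X=\sum_{t=1}^k\operatorname{artanh}\delta(x_t).$$
If some $x_t<-D+2$, then $U=-1$. Otherwise each $x_t$ has likelihood ratio $(1+\delta(x_t))/(1-\delta(x_t))$ between the two signs, so the posterior mean of $s$ is $\tanh X$. Since $U\le s$, in both cases
$$\hat g(+^k)\le1+\eta|X|.$$
Given $s$, the summands of $X$ are independent and $O(R^{-2})$. Their means are $O(R^{-4})$, because (12) gives $\mathbb E[\delta(x_t)\mid s]=sd_0\int\delta^2$. As $k\le R$, Hoeffding's lemma yields $\mathbb E\exp(R^{3/2}|X|)\le C$.

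Apply Lemma 2 with $r=R^{3/2}/\eta$. Then $\beta^r\le k+C$, so
$$\log\beta\le\eta R^{-3/2}\log(k+C)\le C\eta\varepsilon/T^2.$$
Taking $\eta$ to be a small multiple of $\varepsilon/T$ again gives $\alpha\beta\le\exp(-c\varepsilon^2/T^2)$, now with gadget length $k\le T\varepsilon^{-2/3}$.

**Conclusion.** Use the shorter of the two gadgets, whose length is $k'=\min\{n,k\}$. Lemma 2 supplies a problem with $P(S)\ge1/2$ and
$$\mathbb E\,Q(S)\le4\exp\Big(-\frac{c\varepsilon^2}{T^2}\Big\lfloor\frac L{k'}\Big\rfloor\Big)\le5\exp(-M^CL/L_n).\qquad∎$$
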